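# Non-Crossing Quantile VAR Models: Exact Stability Conditions from the Extreme Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile vector autoregression (QVAR) has one companion matrix for each vector of quantile levels, and it evolves by switching among them. We ask what the roots of the individual matrices reveal about the process. Stability at every common level, the root condition of Gao, Liu and Peng (2026), turns out to be compatible with almost sure explosion. However, because conditional quantiles cannot cross, a different root condition is exact. With $p$ variables, any number of lags and coefficients of any sign, the model is stable along all quantile paths if and only if it is stable at the $2^p$ corners where each equation sits at its lowest or highest level. The criterion can be checked by linear programming.

We also show that a stationary solution with a finite mean exists exactly when the expected companion matrix is stable. These results yield necessary and sufficient conditions for bounded moments in time-varying QVARs, and for quantile impulse responses to die out.

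*Keywords*: Impulse Response Analysis; Joint Spectral Radius; Quantile Crossing; Random Coefficients; Stationary Approximation

*JEL Classification*: C22, C32, C62

## 1 Introduction

A linear VAR is stable when the spectral radius of its companion matrix is below one. It is natural to apply the same check to a QVAR, one quantile level at a time. Gao, Liu and Peng (2026, Assumption 1.2(a)) impose it on a time-varying QVAR at each level $\tau$ common to all equations, and interpret it as excluding explosive behaviour. Their Remark 1 sets aside equation-specific levels as inessential. Separately, they assume bounded moments and weak dependence for the regression errors. Those errors contain lagged outcomes, so the latter assumptions already presuppose stability. Level-by-level root conditions also appear in Hecq and Sun (2021), who take it as a premise that a series explodes only if one of its conditional quantiles does.

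A QVAR does not stay at one level. It draws new ranks every period, so its dynamics depend on products of different matrices. The available theory accordingly treats it as a general random coefficient model. Koenker and Xiao (2006) use a second-moment condition, in the tradition of Nicholls and Quinn (1982), and Bougerol and Picard (1992) characterize strict stationarity through a Lyapunov exponent. Most recently, Ando, Hoshino and Tsay (2026, Assumption 2.3) assume that all products decay geometrically. They verify this when the norms of the $q$ lag matrices sum to less than $1/q$. The growth rate of the worst product is the joint spectral radius, and for general matrices it is undecidable whether this number is at most one (Blondel and Tsitsiklis, 2000).

We ask whether the roots at fixed quantile levels can nevertheless decide stability. The following example shows that common levels are not enough.

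**Example 1.** Let $\eta_{1,t},\eta_{2,t}$ be independent $U(0,1)$ variables. Take $\phi\in(0,1)$, $\theta>0$ and $a(\tau)=\theta\max\{\tau-\tfrac12,0\}$, and consider
$$
\begin{aligned}
y_{1,t}&=\eta_{1,t}+\phi\, y_{1,t-1}-a(\eta_{1,t})\,y_{2,t-1},\\
y_{2,t}&=\eta_{2,t}-1-a(1-\eta_{2,t})\,y_{1,t-1}+\phi\, y_{2,t-1}.
\end{aligned}
$$
The quadrant $\{y_1\ge0\ge y_2\}$ is invariant. On it, each right-hand side increases in its own rank with slope at least one. The model is therefore a valid QVAR with conditional densities bounded by one. Since $a(\tau)a(1-\tau)=0$, the coefficient matrix has spectral radius $\phi$ at every common level $\tau$.

Now let $m_t=\min\{y_{1,t},-y_{2,t}\}$ and $\xi_t=\min\{a(\eta_{1,t}),a(1-\eta_{2,t})\}$. Then $m_1>0$, $m_t\ge(\phi+\xi_t)m_{t-1}$ and $\Pr(\xi_t\ge\theta/4)=1/16$. If $\theta>4\phi^{-15}$, then $E\log(\phi+\xi_t)>0$. Both series then diverge exponentially with probability one, however small $\phi$ is.

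The instability in Example 1 is visible once the first equation is placed at level 1 and the second at level 0. We show that instability can always be seen in this way. The reason is a restriction that general random coefficient theory does not use: the fitted quantiles must be ordered at every state the process can reach. Our contributions are as follows.

1. All products of companion matrices decay geometrically if and only if the $2^p$ corner matrices are stable. Otherwise the joint spectral radius equals the largest corner root. An equivalent criterion consists of linear inequalities in $p$ unknowns. For bounded data, stability is automatic.

2. A stationary solution with a finite mean exists if and only if the expected companion matrix is stable. Provided one companion matrix is stable and the intercept has all moments, all moments exist if and only if no corner root exceeds one.

3. Imposed at each point of rescaled time, these conditions are necessary and sufficient for bounded moments in the time-varying model. For a single series, the root condition of Gao, Liu and Peng (2026) implies their moment assumption.

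4. Quantile impulse responses die out uniformly over levels if and only if the corners are stable. They die out on average over levels if and only if mean responses do.

The closest mathematical results concern positive matrices. Blondel and Nesterov (2009) show that the joint spectral radius is attained by a single matrix when the matrices are nonnegative and their rows vary independently. See also Nesterov and Protasov (2013) and Kozyakin (2016). Lemma A3 adapts that principle to a general cone. Kronecker formulas for moment growth are known for even orders, and for all integer orders when a proper cone is preserved (Blondel and Nesterov, 2005; Ogura and Martin, 2014). The matrices of a QVAR need not preserve any proper cone, and their joint spectral radius can exceed the spectral radius of every one of them (Section 3). Our main step is to show that non-crossing confines any instability to one invariant subspace, on which the matrices split into a constant block and a cone-preserving block.

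Section 2 presents the model and the results. Section 3 works through three examples, and Section 4 concludes. The Appendix contains all proofs.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\xi\|_k=(E|\xi|^k)^{1/k}$. We write $\rho(\cdot)$ for the spectral radius, $[z]_\ell$ for the $\ell$th entry of $z$, and $M^{\otimes k}$ for a Kronecker power. Vector inequalities are entrywise, $[p]=\{1,\dots,p\}$, and $C$ is a generic constant.

## 2 The Setup and Theory

We begin with coefficients that do not change over time:
$$
y_t=c(\eta_t)+\sum_{j=0}^qA_j(\eta_t)\,y_{t-j},\qquad y_t\in\mathbb R^p,\quad q\ge1. \tag{2.1}
$$
Here $\eta_t$ is a vector of $p$ ranks. The $\ell$th entry of $c(u)$ and the $\ell$th row of each $A_j(u)$ depend on $u_\ell$ only, and $A_0(u)$ is strictly lower triangular. The case $A_0=0$ is the process in Example 2 of Gao, Liu and Peng (2026), with the intercept made explicit. With independent ranks and $A_0\ne0$, it is the recursive QVAR of Chavleishvili and Manganelli (2024).

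Let $x_t=(y_t^\top,\dots,y_{t-q+1}^\top)^\top$, $H(u)=(I_p-A_0(u))^{-1}$ and $J=(I_p,0)^\top\in\mathbb R^{pq\times p}$. Then
$$
x_t=F_{\eta_t}(x_{t-1}),\qquad F_u(x)=A(u)x+b(u), \tag{2.2}
$$
where $A(u)$ is the companion matrix of $H(u)A_1(u),\dots,H(u)A_q(u)$ and $b(u)=JH(u)c(u)$.

**Assumption 1.**

1. The $\eta_t$ are i.i.d., with $U(0,1)$ marginals and support $[0,1]^p$. Each $A_j$ is continuous on $[0,1]^p$, and $c$ is continuous on $(0,1)^p$.

2. There are $\kappa>0$ and a nonempty set $S\subset\mathbb R^{pq}$ such that $F_u(S)\subset S$ for all $u\in(0,1)^p$ and, at every $x\in S$,
$$
[F_{u'}(x)-F_u(x)]_\ell\ge\kappa\,(u'_\ell-u_\ell) \tag{2.3}
$$
whenever $u,u'\in(0,1)^p$ differ only in coordinate $\ell\in[p]$ and $u'_\ell>u_\ell$.

We call such a set $S$ a *domain*. Its existence asks no more than that (2.1) be a quantile model with bounded densities. Indeed, suppose the equations give the conditional quantiles of a process whose conditional densities are at most $1/\kappa$, as in Assumption 1.1 of Gao, Liu and Peng (2026). Then (2.3) holds on the support of every $x_t$, and the union of these supports is a domain.

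Since $F_u$ is affine, the closed convex hull of a domain is again a domain. We therefore take $S$ to be closed and convex. None of our criteria requires $S$ to be known.

### 2.1 Stability along Quantile Paths

A *box* is a set $\mathbb U=\prod_{\ell}[\underline u_\ell,\bar u_\ell]\subset[0,1]^p$ with $\underline u_\ell<\bar u_\ell$. Define
$$
\widehat\rho(\mathbb U)=\lim_{h\to\infty}\ \max_{u_1,\dots,u_h\in\mathbb U}|A(u_h)\cdots A(u_1)|^{1/h},\qquad
\rho^*(\mathbb U)=\max_{u\text{ a corner of }\mathbb U}\rho(A(u)).
$$
The first number is the joint spectral radius. It is below one exactly when initial conditions are forgotten geometrically, uniformly over all paths of quantile levels in $\mathbb U$. We omit the argument when $\mathbb U=[0,1]^p$. Finally, let $\Pi(u)=\sum_{j=0}^qA_j(u)$.

**Theorem 2.1 (Corner Criterion).** Under Assumption 1, the following are equivalent for every box $\mathbb U$:

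(a) $\widehat\rho(\mathbb U)<1$;

(b) $\rho^*(\mathbb U)<1$;

(c) $\rho(A(u^0))<1$ for some $u^0\in\mathbb U$, and $w=0$ is the only solution in $\mathbb R^p$ of
$$
\Pi(\underline u)\,w\ \le\ w\ \le\ \Pi(\bar u)\,w. \tag{2.4}
$$

If these conditions fail, then $\widehat\rho(\mathbb U)=\rho^*(\mathbb U)$.

Thus, if some stress scenario prevents a shock from decaying, a constant scenario at a corner does so too, and no scenario has a higher growth rate than the worst corner.

Condition (c) avoids enumerating the corners. It requires one eigenvalue calculation and $2p$ linear feasibility problems, obtained by adding $w_\ell=\pm1$ to (2.4). For $\mathbb U=[0.1,0.9]^p$, it uses only the coefficients of the regressions at $\tau=0.1$ and $\tau=0.9$.

**Corollary 2.1.** If Assumption 1 holds with a bounded domain, then $\widehat\rho<1$.

Ando, Hoshino and Tsay (2026) assume bounded data, continuous coefficients and bounded conditional densities. When the copula has full support and the density bound is uniform, Corollary 2.1 shows that their stability assumption follows from these, with no restriction on the norms of the coefficients.

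### 2.2 Moments

Explosive corners do not preclude stationarity. To describe what they do preclude, let
$$
\Gamma_h=A(\eta_h)\cdots A(\eta_1),\qquad r_k=\lim_{h\to\infty}\|\Gamma_h\|_k^{1/h},\qquad \bar A=E[A(\eta_t)].
$$
By a *stationary solution* we mean a strictly stationary solution of (2.2) with values in $S$ and with $x_t$ independent of $\{\eta_s\}_{s>t}$.

**Theorem 2.2.** Let Assumption 1 hold.

1. Let $k\ge1$ be an integer with $\|c(\eta_t)\|_k<\infty$. The following are equivalent:

   (a) there is a stationary solution with $\|x_t\|_k<\infty$;

   (b) $r_k<1$;

   (c) $\rho(E[A(\eta_t)^{\otimes k}])<1$.

2. Suppose that $c(\eta_t)$ has moments of all orders and $\rho(A(u^0))<1$ for some $u^0$. Then (a)–(c) hold for every $k$ if and only if $\rho^*\le1$.

For even $k$, the equivalence of (b) and (c) is known and does not need Assumption 1.2. For odd $k$ it fails in general, as the scalar coefficient $10(2\eta_t-1)$ shows.

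The case $k=1$ is the most useful. If $A_0=0$, then $\bar A$ is the companion matrix of the VAR for the conditional mean, with coefficients $\int_0^1A_j(\tau,\dots,\tau)\,d\tau$. The ordinary root condition for that VAR is therefore necessary and sufficient for a stationary QVAR with a finite mean, whatever the copula of full support.

### 2.3 Stationary Approximation

Now let the coefficients depend on rescaled time $\gamma_t=t/T$, so that $x_t=F_{\eta_t,\gamma_t}(x_{t-1})$ for $t\in[T]$, with $x_0$ fixed. The *frozen model* at $\gamma$ is (2.1) with coefficients $c(\cdot,\gamma)$ and $A_j(\cdot,\gamma)$. We write $\rho^*(\gamma)$ and $r_k(\gamma)$ for its radii.

**Assumption 2.**

1. Each frozen model satisfies Assumption 1.1. For some function $L$ such that $L(\eta_t)$ has all moments, we have $|c(u,0)|\le L(u)$ and
$$
|c(u,\gamma)-c(u,\gamma')|\le L(u)|\gamma-\gamma'|,\qquad |A_j(u,\gamma)-A_j(u,\gamma')|\le C|\gamma-\gamma'|.
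$$
2. For one $\kappa>0$ and all $t\le T$, the coefficients at $\gamma_t$ satisfy (2.3) at $x_{t-1}$ almost surely.
3. For some $u^0\in(0,1)^p$, $\rho(A(u^0,\gamma))<1$ for all $\gamma\in[0,1]$.

Part 2 concerns only the states that the process visits, so no domain is assumed for the frozen models. Part 3 holds if the root condition of Gao, Liu and Peng (2026) holds at a single level.

**Theorem 2.3.** Let Assumption 2 hold.

1. For each integer $k\ge1$, $\sup_T\max_{t\le T}\|y_t\|_k<\infty$ if and only if $\rho(E[A(\eta_t,\gamma)^{\otimes k}])<1$ for all $\gamma\in[0,1]$.
2. These conditions hold for every $k$ if and only if $\rho^*(\gamma)\le1$ for all $\gamma\in[0,1]$.
3. If they hold for a given $k$, the frozen models have stationary solutions $\tilde x_t(\gamma)$ such that, for some $\varrho<1$,
$$
\begin{gathered}
\|x_t-\tilde x_t(\gamma_t)\|_k\le C(T^{-1}+\varrho^t),\qquad
\|\tilde x_t(\gamma)-\tilde x_t(\gamma')\|_k\le C|\gamma-\gamma'|,\\
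\|\tilde x_t(\gamma)-\tilde x_t^{*(s)}(\gamma)\|_k\le C\varrho^s .
\end{gathered}\tag{2.5}
$$
Here $\tilde x_t^{*(s)}(\gamma)$ is obtained by replacing $\eta_{t-s}$ with an independent copy.

When $p=1$, the corners are $\tau=0$ and $\tau=1$. Stability at every $\tau\in(0,1)$ then gives $\rho^*(\gamma)\le1$ by continuity. The quantile regression errors are affine in $(y_t,x_{t-1})$. Hence, for a single series with any number of lags, the moment bound in Assumption 1.1(a) of Gao, Liu and Peng (2026) follows from their root condition. For $p\ge2$, Example 1 shows that it does not.

By (2.5), the errors of the frozen models also obey the smoothness and functional dependence bounds (Wu, 2005) in their Assumption 4.2. These errors match the actual ones up to $O(T^{-1}+\varrho^t)$.

### 2.4 Impulse Response Analysis

Return to (2.1), which may be any of the frozen models. Let $Q_i^{(h)}(\tau\mid x)$ be the $\tau$th quantile of $y_{i,t+h}$ given $x_t=x$. It is in general nonlinear in $x$. We measure its response to a change in the state by
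$$
\Lambda_\nu(h)=\max_{i\in[p]}\ \sup_{x\ne x'\in S}\frac{\|Q_i^{(h)}(\cdot\mid x')-Q_i^{(h)}(\cdot\mid x)\|_{L^\nu(0,1)}}{|x'-x|},\qquad \nu\in\{1,\infty\}.
$$

**Theorem 2.4.** Let Assumption 1 hold and $\|c(\eta_t)\|_1<\infty$.

1. $\Lambda_1(h)\to0$ if and only if $\rho(\bar A)<1$.
2. $\Lambda_\infty(h)\to0$ if and only if $\rho^*<1$. If $\rho^*\ge1$, then $\limsup_h\Lambda_\infty(h)^{1/h}=\rho^*$.

In both parts, convergence to zero is geometric whenever it occurs.

By part 1, a vanishing mean response cannot conceal persistent responses of opposite sign in different parts of the distribution. By part 2, the largest quantile response is governed by the corners, even though each response refers to a single level of a single variable.

## 3 Examples

**DGP 1.** In Example 1, the corner $(1,0)$ gives $\rho^*=\phi+\theta/2$, while $\rho(\bar A)=\phi+\theta/8$. A stationary solution with all moments exists if and only if $\theta\le2(1-\phi)$. One with a finite mean exists if and only if $\theta<8(1-\phi)$. The roots at common levels equal $\phi$ throughout and detect neither threshold.

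**DGP 2.** For $\theta\ge0$, consider
$$
y_t=\eta_t+(0.9+\theta\eta_t)\,y_{t-1}-0.18\,y_{t-2}.
$$
The set $\{x:[x]_1\ge0.6[x]_2\ge0\}$ is a domain with $\kappa=1$. At level $\tau$ both roots are positive. The larger one increases with $\theta\tau$ and equals one at $\theta\tau=0.28$. Our results give the following exact ranges.

| Property | Range |
|---|---|
| Stable along all quantile paths | $\theta<0.28$ |
| Stationary with all moments | $\theta\le0.28$ |
| Stationary with a finite mean | $\theta<0.56$ |

The sufficient condition of Ando, Hoshino and Tsay (2026, Lemma 2.2) reads $1.08+\theta<1/2$ and never applies.

**DGP 3.** For $\phi\in(0,1)$, consider
$$
y_t=c(\eta_t)+\phi(2\eta_t-1)\,y_{t-1}-\phi^2y_{t-2}.
$$
At every level the roots are non-real with modulus $\phi$. The product $A(1)A(0)$ has trace $-3\phi^2$ and determinant $\phi^4$, so $\widehat\rho\ge\phi(1+\sqrt5)/2$.

For $\phi=0.7$, all levels are stable but $\widehat\rho>1$. Theorem 2.1 therefore fails without Assumption 1.2, and no continuous intercept can make these slopes satisfy that assumption.

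For $\phi=0.2$ and $c(\tau)=\tau$, the square $[-2,2]^2$ is a domain with $\kappa=0.2$. This valid QVAR preserves no proper cone, and it has $\rho^*<\widehat\rho<1$. The equality in Theorem 2.1 thus does not extend to the stable range.

## 4 Conclusion

Non-crossing is usually treated as a constraint on estimation. It also reduces the stability problem of a QVAR to ordinary root conditions. The expected companion matrix decides whether there is a finite mean. The corners decide stability along all quantile paths, the existence of all moments, and the uniform decay of quantile responses.

Our arguments use a copula of full support and bounded slopes, and they do not characterize stationary solutions with an infinite mean. In applications the levels 0 and 1 are hard to estimate. Instability on a trimmed box implies instability on the full cube, whereas stability on a trimmed box covers only paths within that box.

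## Appendix

### A1 Notation and Preliminary Lemmas

Let $K=\{v:S+sv\subset S\text{ for all }s\ge0\}$ be the recession cone of $S$, and put
$$
N=K\cap(-K),\qquad V=K-K .
$$
The image $K/N$ is a *proper* cone in $V/N$: it is closed, convex and pointed, and it has nonempty interior. When $V\ne N$, fix $v_0\in K$ whose class is interior to $K/N$. Fix also a linear functional $f_0$ on $V$ that vanishes on $N$ and is positive on $K\setminus N$.

A subscript such as $V$ or $V/N$ refers to the maps induced by $A(u)$ on that space. All radii on the zero space are zero. Let $\iota_\ell$ be the $\ell$th unit vector of $\mathbb R^p$, and set $d_\ell(u)=JH(u)\iota_\ell$.

We use three published facts.

- **(F1)** $K$ is a closed convex cone. It contains the direction of every half-line in $S$, and every limit of $x_n/|x_n|$ with $x_n\in S$ and $|x_n|\to\infty$ (Rockafellar, 1970, Section 8).
- **(F2)** A linear map that preserves a proper cone has an eigenvector in that cone whose eigenvalue is the spectral radius (Berman and Plemmons, 1994, Chapter 1).
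- **(F3)** A compact set of real matrices with joint spectral radius one and no nontrivial common invariant subspace admits a norm in which every member has operator norm at most one (Barabanov, 1988; Jungers, 2009, Chapter 2).

Lemmas A1–A6 hold under Assumption 1.

**Lemma A1.** If $W\subset W'$ are subspaces invariant under all $A(u)$, then $\widehat\rho_{W'}(\mathbb U)=\max\{\widehat\rho_W(\mathbb U),\widehat\rho_{W'/W}(\mathbb U)\}$. The same identity holds for $r_k$.

**Lemma A2.**

1. The vector $d_\ell(u)$ depends only on $u_{\ell+1},\dots,u_p$. If $u$ and $u'$ differ only in coordinate $\ell$, then for all $x$,
$$
F_{u'}(x)-F_u(x)=[F_{u'}(x)-F_u(x)]_\ell\ d_\ell(u). \tag{A.1}
$$
The same identity holds with $A(\cdot)x$ in place of $F_\cdot(x)$.
2. For $u\in[0,1]^p$, $A(u)$ preserves $K$, $N$ and $V$. For $v\in K$, $[A(u)v]_\ell$ is nondecreasing in $u_\ell$. The restriction $A_N$ does not depend on $u$.
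3. For every box $\mathbb U$ and vector $g$, some corner $u^+$ satisfies $g^\top A(u)v\le g^\top A(u^+)v$ for all $u\in\mathbb U$ and all $v\in K$.
4. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $x\in S$ and all products $\Gamma$ of companion matrices,
$$
|\Gamma x|\le|\Gamma_V|\,|x|+|\Gamma|\,(\varepsilon|x|+C_\varepsilon). \tag{A.2}
$$
5. The states reachable in exactly $q$ steps from a given point of $S$ lie in no affine hyperplane.

**Lemma A3.** For every box $\mathbb U$, there is a corner $u$ with $\widehat\rho_{V/N}(\mathbb U)=\rho(A(u)_{V/N})$.

**Lemma A4.** Let $c$ be bounded on the interior of $\mathbb U$, and fix $x_0\in S$. Let $D_h$ be the diameter of the set of states reachable from $x_0$ in exactly $h$ steps with ranks in that interior. There is $C$ such that, for all $h$, all $u_1,\dots,u_h\in\mathbb U$ and all vectors with $g_{t-1}=A(u_t)^\top g_t$,
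$$
\sum_{t=0}^h|g_t|\le C(1+D_h)\,|g_h| .
$$

**Lemma A5.** For every box, $\widehat\rho(\mathbb U)\le\max\{1,\widehat\rho_V(\mathbb U)\}$. If $\widehat\rho_V(\mathbb U)<1$, then $\widehat\rho(\mathbb U)<1$.

**Lemma A6.** If there is a stationary solution with $\|x_t\|_k<\infty$, then $r_k<1$.

**Lemma A7.** Let Assumption 2.1 hold, except that $\eta_t$ may also be a constant in $(0,1)^p$. If $r_k(\gamma)<1$ for all $\gamma$, the frozen recursions have solutions $\tilde x_t(\gamma)$ that are stationary functions of $(\eta_t,\eta_{t-1},\dots)$, are uniformly bounded in $L^k$, and satisfy (2.5).

### A2 Proofs of the Main Results

**Proof of Theorem 2.1.** We suppress $\mathbb U$. Lemmas A1, A2.2 and A3 give
$$
\widehat\rho_V=\max\{\rho(A_N),\widehat\rho_{V/N}\}\le\rho^*\le\widehat\rho . \tag{A.3}
$$
Thus (a) implies (b), and (b) implies (a) by Lemma A5. If both fail, Lemma A5 gives $\widehat\rho_V\ge1$ and then $\widehat\rho\le\widehat\rho_V$. In that case
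$$
\widehat\rho_V=\rho^*=\widehat\rho . \tag{A.4}
$$

*(a) implies (c).* The first part of (c) is immediate. Let $w$ solve (2.4). The entry $[\Pi(u)w]_\ell$ is a continuous function of $u_\ell$ alone. The intermediate value theorem, applied row by row, gives $u\in\mathbb U$ with $\Pi(u)w=w$. Then $A(u)$ fixes $(w^\top,\dots,w^\top)^\top$. Since $\rho(A(u))<1$, we have $w=0$.

*(c) implies (a).* Suppose that $\rho(A(u^0))<1$ and $\widehat\rho\ge1$. Then $\widehat\rho_V\ge1$, while $\rho(A_N)\le\rho(A(u^0))<1$. By Lemma A3, the continuous function $\rho(A(u)_{V/N})$ is at least one at some corner. It is below one at $u^0$, so it equals one at some $u\in\mathbb U$.

By (F2), there is $v\in K\setminus N$ with $A(u)v-v\in N$. Adding $(I-A_N)^{-1}(A(u)v-v)\in N$ to $v$, we may assume $A(u)v=v$. The companion form then gives $v=(w^\top,\dots,w^\top)^\top$ with $w\ne0$ and $\Pi(u)w=w$.

Let $u'$ differ from $u$ only in coordinate $\ell$. The first $\ell-1$ entries of $A(u')v$ are still those of $w$. Since $A_0$ is strictly lower triangular, $[A(u')v]_\ell=[\Pi(u')w]_\ell$. By Lemma A2.2, this is nondecreasing in $u'_\ell$, and it equals $w_\ell$ at $u_\ell'=u_\ell$. Hence $w$ is a nonzero solution of (2.4), and (c) fails. ∎

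**Proof of Corollary 2.1.** A bounded domain has $V=\{0\}$. Apply Lemma A5. ∎

**Proof of Theorem 2.2.**

(1). Lemma A6 shows that (a) implies (b). The bound $|(E[A(\eta_t)^{\otimes k}])^h|=|E[\Gamma_h^{\otimes k}]|\le\|\Gamma_h\|_k^k$ shows that (b) implies (c).

Assume (c). On $N^{\otimes k}$, the matrix $E[A(\eta_t)^{\otimes k}]$ acts as $A_N^{\otimes k}$, so $\rho(A_N)<1$.

If $V\neq N$, every linear map $M$ of $V/N$ that preserves $K/N$ satisfies $|M|\le Cf_0(Mv_0)$. To see this, suppose $f_0(Mv_0)=0$. Then $Mv_0=0$. Applying $M$ to $v_0\pm\varepsilon v$ gives $\pm Mv\in K/N$ for every $v$, so $M=0$. The bound follows by compactness and homogeneity. Extending $f_0$ linearly to $\mathbb R^{pq}$, we obtain
$$
E|(\Gamma_h)_{V/N}|^k\le C\,E[f_0(\Gamma_hv_0)^k]=C\,f_0^{\otimes k}\big((E[A(\eta_t)^{\otimes k}])^h\,v_0^{\otimes k}\big).
$$
The right-hand side decays geometrically. By Lemma A1, there is $n$ with $\|(\Gamma_n)_V\|_k\le1/4$.

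Start the process at a point of $S$. By (A.2) with $\varepsilon$ small, and by independence,
$$
\|x_{t+n}\|_k\le\tfrac12\|x_t\|_k+C .
$$
Thus $\sup_t\|x_t\|_k<\infty$, and the time averages of the laws of $x_t$ are tight. The transition operator preserves bounded continuous functions, so every weak limit of these averages is invariant. Such a limit is carried by the closed set $S$ and has a finite $k$th moment by Fatou's lemma. This proves (a).

(2). Let $\rho^*\le1$, so that $\widehat\rho\le1$ by Theorem 2.1. Take a maximal chain of common invariant subspaces. By Lemma A1, it suffices to show that $r_k<1$ on each successive quotient. This is clear if the joint spectral radius on the quotient is below one.

Otherwise, use the norm in (F3), in which every product has norm at most one. Some power $A(u^0)^n$ has norm below one on the quotient. By continuity and full support, so does $\Gamma_n$ with positive probability. The $k$th moment of its norm is therefore below one, and submultiplicativity gives $r_k<1$.

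Conversely, let $\rho(A(u^*))>1$ at a corner $u^*$. Choose $\mu\in(1,\rho(A(u^*)))$ that is not the modulus of an eigenvalue. Split $\mathbb R^{pq}=E_+\oplus E_-$ according to whether the eigenvalues have modulus above or below $\mu$. Choose Euclidean norms $|\cdot|_\pm$ on $E_\pm$ in which $A(u^*)/\mu$ strictly expands $E_+$ and strictly contracts $E_-$.

Put $G(v)=|v_+|_+^2-|v_-|_-^2$. The form $G(A(u)v)-\mu^2G(v)$ is positive definite at $u=u^*$, and hence on a neighbourhood $O$ of $u^*$. If $\eta_1,\dots,\eta_h\in O$ and $v\in E_+\setminus\{0\}$, then $G(\Gamma_hv)\ge\mu^{2h}G(v)>0$. Therefore $r_k\ge\mu\Pr(\eta_t\in O)^{1/k}$, which exceeds one for large $k$. ∎

**Proof of Theorem 2.3.** Let $\mathcal Z_\gamma$ be the set of states at which the coefficients at $\gamma$ satisfy (2.3). The set $\{(\gamma,x):x\in\mathcal Z_\gamma\}$ is closed. By Assumption 2.2, the support of $x_{t-1}$ lies in $\mathcal Z_{\gamma_t}$. By continuity and full support, it contains every state generated from $x_0$ by deterministic ranks $u_1,\dots,u_{t-1}\in(0,1)^p$.

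*Step 1: each frozen model has a domain.* Apply Lemma A7 with $\eta_t\equiv u^0$. The resulting path is within $C(T^{-1}+\varrho^t)$ of $m(\gamma_t)$, where $m(\gamma)$ is the fixed point of $F_{u^0,\gamma}$ and is continuous in $\gamma$.

For $\gamma\in(0,1)$, follow this path up to date $\lfloor\gamma T\rfloor$, and then use arbitrary ranks $u_1,\dots,u_h\in(0,1)^p$. Letting $T\to\infty$ gives
$$
F_{u_h,\gamma}\circ\cdots\circ F_{u_1,\gamma}(m(\gamma))\in\mathcal Z_\gamma .
$$
By closedness, this also holds for $\gamma\in\{0,1\}$. These points form a domain, so Theorem 2.2 applies to every frozen model.

*Step 2: sufficiency.* The spectral condition in part 1 gives $r_k(\gamma)<1$ for all $\gamma$. Lemma A7 yields bounded moments and (2.5). Each $\tilde x_t(\gamma)$ takes values in the closed domain, being the $L^k$ limit of iterates started there in the remote past. This proves part 3 and one direction of part 1.

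*Step 3: necessity.* Suppose the $k$th moments are bounded, and fix $\gamma$. Let $I_T\subset[T]$ consist of $\lfloor\sqrt T\rfloor$ consecutive dates with $\max_{t\in I_T}|\gamma_t-\gamma|\to0$. Let $\pi_T$ be the average of the laws of $x_{t-1}$ over $t\in I_T$. Along a subsequence, $\pi_T$ converges weakly to a law $\pi$ with a finite $k$th moment.

Let $P_\gamma$ be the frozen transition operator. For bounded Lipschitz $f$,
$$
|Ef(x_t)-E[P_\gamma f(x_{t-1})]|\le C|\gamma_t-\gamma| .
$$
Averaging over $I_T$ gives $\pi_T(P_\gamma f)-\pi_T(f)\to0$, so $\pi$ is invariant for $P_\gamma$.

Every point in the support of $\pi$ is a limit of points in the supports of the $\pi_T$, and hence lies in $\mathcal Z_\gamma$. By invariance and full support, each $F_{u,\gamma}$ maps the support of $\pi$ into itself. That support is therefore a domain. Theorem 2.2.1, applied to its closed convex hull, gives the spectral condition.

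Part 2 follows from part 1 and Theorem 2.2.2. ∎

**Proof of Theorem 2.4.** The $L^\nu$ distance between the quantile functions of two random variables is at most the $L^\nu$ distance between the variables. Driving the paths from $x$ and $x'$ by the same ranks gives $\Lambda_\nu(h)\le\|\Gamma_h\|_\nu$, with the essential supremum when $\nu=\infty$. Theorems 2.1 and 2.2 then give sufficiency and geometric decay in both parts. They also give $\limsup_h\Lambda_\infty(h)^{1/h}\le\rho^*$ when $\rho^*\ge1$.

(1). The integral of $Q_i^{(h)}(\tau\mid x')-Q_i^{(h)}(\tau\mid x)$ over $\tau$ is $[\bar A^h(x'-x)]_i$. By Lemma A2.5, the differences $x'-x$ span $\mathbb R^{pq}$. Hence $\Lambda_1(h)\to0$ implies $J^\top\bar A^h\to0$. The other block rows of $\bar A^h$ are $J^\top\bar A^{h-j}$ with $0<j<q$, so $\rho(\bar A)<1$.

(2). Let $x\in S$ and $v\in K$, and start the process at $x+sv$. As $s\to\infty$, $y_{i,h}/s\to[\Gamma_hv]_i$ almost surely. Consequently,
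$$
s^{-1}\{Q_i^{(h)}(\tau\mid x+sv)-Q_i^{(h)}(\tau\mid x)\}
$$
converges, for almost every $\tau$, to the $\tau$th quantile of $[\Gamma_hv]_i$. It follows that $|[\Gamma_hv]_i|\le\Lambda_\infty(h)|v|$ almost surely. By continuity and full support, this holds for every sequence of ranks.

The remaining entries of $\Gamma_hv$ are lagged values of the first $p$, and $K$ contains a basis of $V$. Thus, for $h\ge q$,
$$
\max_{u_1,\dots,u_h}|(A(u_h)\cdots A(u_1))_V|\le C\max_{0\le j<q}\Lambda_\infty(h-j).
$$
If $\Lambda_\infty(h)\to0$, then $\widehat\rho_V<1$, and Lemma A5 gives $\rho^*<1$. If $\rho^*\ge1$, the display and (A.4) give $\limsup_h\Lambda_\infty(h)^{1/h}\ge\rho^*$. ∎

### A3 Proofs of the Preliminary Lemmas

**Proof of Lemma A1.** In a basis adapted to $W\subset W'$, the matrices are block triangular, so the maximum is a lower bound. The off-diagonal block of a product of length $h$ is a sum of $h$ terms. Each term consists of a product on $W$, one bounded factor, and a product on $W'/W$. The two products have total length $h-1$ and involve disjoint sets of dates, so they are independent in the random case. For every $\mu$ above the maximum, the off-diagonal block is therefore $O(h\mu^h)$, uniformly or in $L^k$ as required. ∎

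**Proof of Lemma A2.**

(1). The vector $z=H(u)\iota_\ell$ is determined by $z_i=0$ for $i<\ell$, $z_\ell=1$, and $z_i=[A_0(u)z]_i$ for $i>\ell$. This involves only $u_{\ell+1},\dots,u_p$.

Let $\Delta$ be the change in $y_t$ when only the $\ell$th rank changes. By (2.1), $\Delta_i=0$ for $i<\ell$ and $\Delta_i=[A_0(u)\Delta]_i$ for $i>\ell$. Hence $\Delta=\Delta_\ell z$, which is (A.1). Setting $c=0$ gives the linear version.

(2). Let $x\in S$, $v\in K$ and $u\in(0,1)^p$. The half-line $F_u(x)+sA(u)v=F_u(x+sv)$, $s\ge0$, lies in $S$. By (F1), $A(u)v\in K$. Applying (2.3) at $x+sv$, dividing by $s$ and letting $s\to\infty$ gives monotonicity. Both statements extend to $[0,1]^p$ by continuity, and invariance of $N$ and $V$ follows.

For $v\in N$, monotonicity applies to both $v$ and $-v$. Thus $[A(u)v]_\ell$ is constant in $u_\ell$, and by part 1 so is $A(u)v$.

(3). Define $u_p^+,u_{p-1}^+,\dots,u_1^+$ in that order. Set $u_\ell^+=\bar u_\ell$ if $g^\top d_\ell(u^+)\ge0$, and $u^+_\ell=\underline u_\ell$ otherwise. This is well defined because $d_\ell$ involves only later coordinates.

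Given $u\in\mathbb U$, replace its coordinates by those of $u^+$ in the same order. By part 1, step $\ell$ changes $g^\top A(\cdot)v$ by $g^\top d_\ell(u^+)$ times the change in $[A(\cdot)v]_\ell$. By part 2, this product is nonnegative for every $v\in K$.

(4). We claim that $\operatorname{dist}(x,V)\le\varepsilon|x|+C_\varepsilon$ on $S$. Otherwise there are $x_n\in S$ with $\operatorname{dist}(x_n,V)>\varepsilon|x_n|+n$. A limit point of $x_n/|x_n|$ then lies outside $V$, contrary to (F1). Decomposing $x$ orthogonally along $V$ gives (A.2).

(5). The state after $q$ steps consists of $pq$ newly generated numbers. Order them by date and then by equation. Each depends only on its own rank and earlier ranks, and by (2.3) it is strictly increasing in its own rank. Given $g\ne0$, vary the rank of the last number that has a nonzero weight in $g$. This changes $g^\top x_q$. ∎

**Proof of Lemma A3.** Assume $V\ne N$. Let $K^*$ be the cone of linear functionals on $V$ that are nonnegative on $K$. They all vanish on $N$. By Lemma A2.3, for each $f\in K^*$ there is a corner $u^+$ such that the functional $\Phi f=f\circ A(u^+)\in K^*$ satisfies
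$$
(\Phi f)(v)=\max_{u\in\mathbb U}f(A(u)v)\quad\text{for all }v\in K .
$$
Since $K$ contains a basis of $V$, this formula shows that $\Phi$ is well defined and continuous.

The set $B=\{f\in K^*:f(v_0)=1\}$ is nonempty, compact and convex. For $\varepsilon>0$, apply Brouwer's theorem to the map that sends $f\in B$ to $\Phi f+\varepsilon f_0$, rescaled to lie in $B$. We obtain $f_\varepsilon\in B$ and $\lambda_\varepsilon>0$ with
$$
\Phi f_\varepsilon+\varepsilon f_0=\lambda_\varepsilon f_\varepsilon .
$$
Then $f_\varepsilon$ is positive on $K\setminus N$, so it is comparable to the norm on $K/N$. Also, $f_\varepsilon(A(u)v)\le\lambda_\varepsilon f_\varepsilon(v)$ for all $u\in\mathbb U$ and $v\in K$. Iterating, and using that $K/N$ spans $V/N$, gives $\widehat\rho_{V/N}\le\lambda_\varepsilon$.

Let $\varepsilon\to0$ along a subsequence. We obtain $f\in B$ and $\lambda\ge\widehat\rho_{V/N}$ with $\Phi f=\lambda f$. As $\Phi f=f\circ A(u^+)$ for some corner $u^+$, the number $\lambda$ is an eigenvalue of $A(u^+)_{V/N}$. Hence $\widehat\rho_{V/N}\le\rho(A(u^+)_{V/N})$. The reverse inequality always holds. ∎

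**Proof of Lemma A4.** By continuity, we may take the $u_t$ in the interior of $\mathbb U$. Let $x_t$ be the path they generate from $x_0$. For any other ranks $u'_t$, with path $x'_t$ from $x_0$, telescoping gives
$$
g_h^\top(x'_h-x_h)=\sum_{t=1}^hg_t^\top\{F_{u'_t}(x'_{t-1})-F_{u_t}(x'_{t-1})\}. \tag{A.5}
$$

At date $t$, choose $\ell$ to maximize $|g_t^\top d_\ell(u_t)|$, and call the maximum $\sigma_t$. The numbers $g_t^\top d_\ell(u_t)$ are the entries of $H(u_t)^\top J^\top g_t$, and $H^{-1}$ is bounded. Thus $|J^\top g_t|\le C\sigma_t$.

Form two rank vectors from $u_t$ by moving coordinate $\ell$ halfway to either end of its interval. Call $u_t^+$ the one moved upward if $g_t^\top d_\ell(u_t)\ge0$, and the one moved downward otherwise. Call the other $u_t^-$. By (A.1) and (2.3), at every $x\in S$,
$$
\pm\, g_t^\top\{F_{u_t^\pm}(x)-F_{u_t}(x)\}\ge\kappa\,|u_t^\pm-u_t|\,\sigma_t .
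$$
The paths $x_t^\pm$ stay in $S$. Moreover, $|u_t^+-u_t|+|u_t^--u_t|\ge\omega/2$, where $\omega$ is the length of the shortest side of $\mathbb U$. Applying (A.5) to both paths and subtracting gives
$$
|g_h|D_h\ge g_h^\top(x_h^+-x_h^-)\ge\frac{\kappa\omega}{2}\sum_{t=1}^h\sigma_t .
$$
Therefore $\sum_{t=1}^h|J^\top g_t|\le CD_h|g_h|$.

Finally, write $A(u)=\Sigma+JR(u)$, where $\Sigma$ is the block shift, $\Sigma^q=0$, and $R$ is bounded. Iterating $g_t=\Sigma^\top g_{t+1}+R(u_{t+1})^\top J^\top g_{t+1}$ gives
$$
|g_t|\le C\sum_{i=1}^q|J^\top g_{t+i}|\qquad\text{for }0\le t\le h-q .
$$
At most $q$ terms remain, and each is at most $C|g_h|$. Summing proves the lemma. ∎

**Proof of Lemma A5.** First suppose that $c$ is bounded on the interior of $\mathbb U$. Take $\mu>\widehat\rho_V(\mathbb U)$ with $\mu\ne1$. Choose $n$ such that every product of length $n$ has norm at most $\mu^n/2$ on $V$. By (A.2) with $\varepsilon$ small, every path in $S$ with ranks in the interior of $\mathbb U$ satisfies
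$$
|x_{t+n}|\le\mu^n|x_t|+C .
$$

If $\mu>1$, then $D_h=O(\mu^h)$. Lemma A4 gives $|g_0|\le C\mu^h|g_h|$. Since $g_0=(A(u_h)\cdots A(u_1))^\top g_h$, we obtain $\widehat\rho(\mathbb U)\le\mu$. This proves the first claim.

If $\mu<1$, then $D_h$ is bounded, and $\sum_{t=0}^h|g_t|\le C_1|g_h|$ for all $h$. We now use the summability argument of Datko (1972). The same bound with horizon $t$ gives $|g_0|\le C_1|g_t|$ for each $t\le h$. Summing over $t$ yields
$$
(h+1)\,|g_0|\le C_1^2\,|g_h| .
$$
Every product of length $h$ thus has norm at most $C_1^2/(h+1)$. This is below one for large $h$, so $\widehat\rho(\mathbb U)<1$.

Now suppose that the $\ell$th entry of $c$ is unbounded on the interior of the $\ell$th side of $\mathbb U$. Fix $x\in S$ and $u\in(0,1)^p$, and vary $u_\ell$. By (A.1), $F_u(x)$ traces an unbounded subset of a line with direction $d_\ell(u)$. The convex set $S$ then contains a half of that line, so $d_\ell(u)\in V$ by (F1). By Lemma A2.1 and continuity, the map induced by $A(u)$ on $\mathbb R^{pq}/V$ does not depend on $u_\ell$.

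Shrink every such side to a nondegenerate compact subinterval of its interior. On the resulting box $\mathbb U'$, $c$ is bounded and the family of maps on $\mathbb R^{pq}/V$ is unchanged. Lemma A1 gives
$$
\widehat\rho(\mathbb U)\le\max\{\widehat\rho_V(\mathbb U),\widehat\rho(\mathbb U')\}.
$$
Since $\widehat\rho_V(\mathbb U')\le\widehat\rho_V(\mathbb U)$, both claims follow from the bounded case. ∎

**Proof of Lemma A6.** We use an $L^k$ martingale argument in the spirit of the necessity proof of Bougerol and Picard (1992). Take the solution to be two-sided. Its mean $m$ lies in the closed convex set $S$. The martingale
$$
M_n=E[x_0\mid\eta_0,\dots,\eta_{1-n}]=F_{\eta_0}\circ\cdots\circ F_{\eta_{1-n}}(m)
$$
converges in $L^k$. Moreover,
$$
M_{n+q}-M_n=A(\eta_0)\cdots A(\eta_{1-n})\,Z_n,
$$
where $Z_n$ is independent of the product and is distributed as $Z=M_q-m$.

By Lemma A2.5, continuity and full support, $Z$ is not concentrated on a hyperplane. Hence $M\mapsto\|MZ\|_k$ is a norm on deterministic matrices, and $|M|\le C\|MZ\|_k$. Conditioning on the product gives
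$$
\|\Gamma_n\|_k\le C\|M_{n+q}-M_n\|_k\to0 .
$$
Submultiplicativity yields $r_k<1$. ∎

**Proof of Lemma A7.** This is a standard local stationarity argument; compare Dahlhaus, Richter and Wu (2019). The matrix $A(u,\gamma)$ is bounded and Lipschitz in $\gamma$, uniformly in $u$. The size of $b(u,\gamma)$ and its Lipschitz constant in $\gamma$ are at most $CL(u)$.

For each $\gamma$, the frozen product of some length $n_\gamma$ has $L^k$ norm below $1/2$, and this persists near $\gamma$. Take a finite subcover of $[0,1]$ and a common multiple $n$ of the corresponding lengths. All frozen products of length $n$ then have $L^k$ norm at most $1/2$. For large $T$, all products of $n$ consecutive matrices $A(\eta_t,\gamma_t)$ have $L^k$ norm at most $3/4$. By independence, products of either kind with length $s$ have $L^k$ norm at most $C\varrho^s$ for some $\varrho<1$. Enlarging $C$ covers the finitely many remaining $T$.

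Define
$$
\tilde x_t(\gamma)=\sum_{s\ge0}A(\eta_t,\gamma)\cdots A(\eta_{t-s+1},\gamma)\,b(\eta_{t-s},\gamma).
$$
The $s$th term has $L^k$ norm at most $C\varrho^s$. Changing $\gamma$ to $\gamma'$ one factor at a time changes it by at most $C(s+1)\varrho^s|\gamma-\gamma'|$ in $L^k$. Replacing $\eta_{t-s}$ affects only the terms with index at least $s$. This proves uniform boundedness and the last two bounds in (2.5).

Finally, $\Delta_t=x_t-\tilde x_t(\gamma_t)$ satisfies
$$
\Delta_t=A(\eta_t,\gamma_t)(\Delta_{t-1}+\zeta_{t-1}),\qquad \zeta_{t-1}=\tilde x_{t-1}(\gamma_{t-1})-\tilde x_{t-1}(\gamma_t).
$$
Here $\|\zeta_{t-1}\|_k\le C/T$, and $\zeta_{t-1}$ is independent of $\eta_t,\eta_{t+1},\dots$. Iterating back to $\Delta_0$ gives the first bound. ∎

## References

Ando, T., Hoshino, T. and Tsay, R. (2026). Quantile vector autoregression without crossing. arXiv:2601.04663.

Barabanov, N. E. (1988). Lyapunov indicator of discrete inclusions, I–III. *Automation and Remote Control*, 49.

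Berman, A. and Plemmons, R. J. (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

Blondel, V. D. and Nesterov, Y. (2005). Computationally efficient approximations of the joint spectral radius. *SIAM Journal on Matrix Analysis and Applications*, 27, 256–272.

Blondel, V. D. and Nesterov, Y. (2009). Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. *SIAM Journal on Matrix Analysis and Applications*, 31, 865–876.

Blondel, V. D. and Tsitsiklis, J. N. (2000). The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41, 135–140.

Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. *The Annals of Probability*, 20, 1714–1730.

Chavleishvili, S. and Manganelli, S. (2024). Forecasting and stress testing with quantile vector autoregression. *Journal of Applied Econometrics*, 39, 66–85.

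Dahlhaus, R., Richter, S. and Wu, W. B. (2019). Towards a general theory for nonlinear locally stationary processes. *Bernoulli*, 25, 1013–1044.

Datko, R. (1972). Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM Journal on Mathematical Analysis*, 3, 428–445.

Gao, J., Liu, F. and Peng, B. (2026). Time-varying quantile VAR models: Estimation and inference. arXiv:2610.36634.

Hecq, A. and Sun, L. (2021). Adaptive random bandwidth for inference in CAViaR models. arXiv:2102.01636.

Jungers, R. (2009). *The Joint Spectral Radius: Theory and Applications*. Springer.

Koenker, R. and Xiao, Z. (2006). Quantile autoregression. *Journal of the American Statistical Association*, 101, 980–990.

Kozyakin, V. (2016). Hourglass alternative and the finiteness conjecture for the spectral characteristics of sets of non-negative matrices. *Linear Algebra and its Applications*, 489, 167–185.

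Nesterov, Y. and Protasov, V. Y. (2013). Optimizing the spectral radius. *SIAM Journal on Matrix Analysis and Applications*, 34, 999–1013.

Nicholls, D. F. and Quinn, B. G. (1982). *Random Coefficient Autoregressive Models: An Introduction*. Springer.

Ogura, M. and Martin, C. F. (2014). A limit formula for joint spectral radius with $p$-radius of probability distributions. arXiv:1401.3026.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences*, 102, 14150–14154.
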